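\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Minimax Learning for Markov Chains: First-Transition Equations,
Conditioning, and a Phase Transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Expected hitting times and many other Markov chain expectations solve a
first-transition equation $u=r+Hu$. Suppose the solution is $s$-H\"older in
dimension $d$ and $H$ has contraction gap $\kappa$. Qu, Blanchet and Glynn bound
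the squared error of a neural network fitted to $n$ pairs of transitions by
$\kappa^{-2}n^{-2s/(2s+d)}$, up to logarithms. Under the same assumptions on the
chain, and with one transition per sampled state, we construct an estimator with
squared error of order $(\kappa^2n)^{-2s/(2s+d)}+\kappa^{-1}n^{-2s/d}$, with an
extra logarithm only when $s=d/4$. The exponent of $1/\kappa$ in the sample
complexity falls from $2+d/s$ to $\max\{2,d/(2s)\}$, and we prove that this
exponent is optimal for every $s$ and $d$. Our upper and lower bounds agree up to
constants when $s>d/4$ and up to logarithms otherwise.
\end{abstract}

\section{Introduction}

Stability of a queueing model is commonly proved by exhibiting a Lyapunov
function, and the smallest such function is an expected hitting time. Like exit
probabilities and discounted rewards, it is characterized by
\emph{first-transition analysis} (FTA) as the solution $u^*$ of
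\begin{equation}\label{eq:fta}
u=r+Hu,
\end{equation}
where $H$ is a non-negative kernel on a set $K\subseteq\R^d$.

\citet{qbg} solve \eqref{eq:fta} by simulation. They draw $n$ states from a
distribution $\nu$, simulate two transitions from each, and minimize an unbiased
estimate of the squared residual over ReLU networks. Their main theorem
(Theorem~3) assumes that $u^*$ is $s$-H\"older and that a domination condition
makes $H$ a $(1-\kappa)$-contraction on $L^2(\nu)$. Up to logarithms, it bounds
the squared $L^2(\nu)$ error by
\begin{equation}\label{eq:old}
\kappa^{-2}\,n^{-2s/(2s+d)}.
\end{equation}
The power of $n$ is the optimal regression rate of \citet{stone}. However,
$\kappa$ is small whenever hitting times are long, and \eqref{eq:old} asks for
$(\kappa\varepsilon)^{-2-d/s}$ samples to reach accuracy $\varepsilon$. Those
authors leave the role of the domination constant, especially in high dimensions,
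for future work.

Our main contribution is to determine how the error depends jointly on $n$ and
$\kappa$. For $s\neq d/4$, Theorem~\ref{thm:upper} replaces \eqref{eq:old} by
\begin{equation}\label{eq:new}
(\kappa^2n)^{-2s/(2s+d)}+\kappa^{-1}n^{-2s/d},
\end{equation}
with no logarithmic factor. It needs no double sampling, no density for $\nu$, and
only second moments. Theorem~\ref{thm:lower} shows that both terms are
unavoidable, the second up to a factor $\log n$. The cost of poor conditioning
therefore has a phase transition: the required sample size grows as $\kappa^{-2}$
when $d<4s$ and essentially as $\kappa^{-d/(2s)}$ when $d>4s$. For a Lipschitz
solution, the factor $\kappa^{-5}$ implied by \eqref{eq:old} becomes $\kappa^{-2}$
in dimension three, and $\kappa^{-12}$ becomes $\kappa^{-5}$ in dimension ten.

The closest other results concern policy evaluation. For stationary sampling and a
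constant discount, \citet{dww} prove matching upper and lower bounds over
reproducing kernel Hilbert spaces. Their polynomial eigenvalue decay corresponds to
$s>d/2$, and in that setting the form of the first term of \eqref{eq:new} is due
to them. For linear approximation spaces, \citet{tvr} show that the squared
approximation error is inflated by at most $O(1/\kappa)$, and \citet{mpw} prove
that this factor is optimal. With $m$ piecewise polynomial features, the leading
terms of the latter's bound are $\kappa^{-1}m^{-2s/d}+m/(\kappa^2n)$, which gives
the exponent $2+d/(2s)$. \citet{cq} obtain optimal rates in $n$ for a fixed
discount and bounded transition densities. \citet{vk} use a domination property to
analyze fitted iteration over classes with a finite entropy integral. To our
knowledge, the optimal exponent for $s\le d/2$ and the transition at $s=d/4$ are
new.

Our method builds on several existing ideas. Reweighting rewards by a solution of
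the adjoint equation is standard in off-policy evaluation \citep{hm,liu}.
\citet{llp} bound the variance of a temporal difference by the quadratic form of
the equation. Online learning at all dyadic scales at once is due to \citet{gg};
see also \citet{lgw}. Combining robust one-dimensional estimates over many
directions is familiar from mean estimation \citep{cg,lm}. The additional step here
is a scale-dependent truncation of the adjoint equation, which keeps the
fine-scale noise small even though $\nu$ is not stationary. Our lower bound hides
information in states that the sample cannot link together, as do those of
\citet{mpw} and \citet{foster}. We must do so while keeping $u^*$ smooth and $H$
dominated.

The remaining sections proceed as follows. Section~\ref{sec:method} describes the
algorithm, Section~\ref{sec:results} states the upper and lower bounds, and
Section~\ref{sec:conclusion} lists what remains open. Sections~\ref{sec:upper} and
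\ref{sec:lower} contain the proofs.

\section{First-transition analysis via the adjoint equation}\label{sec:method}

Let $\nu$ be a known probability measure on a compact set $K\subseteq[0,1]^d$. A
\emph{transition} is a random vector $(R,V,W,Y)$. Here $R\sim\nu$ is the initial
state, $Y\in K$ is the next state, $V\in\R$ is the reward collected on the way, and
$W\ge0$ accounts for discounting and killing. A transition may be one step of a
Markov chain, or an entire excursion until the chain returns to $K$. In
\eqref{eq:fta},
\[
r(x)=\E[V\mid R=x],\qquad (Hf)(x)=\E[Wf(Y)\mid R=x].
\]
We observe $n$ i.i.d.\ transitions. For functions, $\ip{\cdot}{\cdot}$ and
$\norm{\cdot}_2$ refer to $L^2(\nu)$.

\begin{assumption}[Domination]\label{as:dom}
There are $\lambda,\Lambda>0$ such that $H(x,K)\le\lambda$ for $x\in K$,
$\nu H\le\Lambda\nu$, and $\kappa:=1-\sqrt{\lambda\Lambda}\in(0,1/2]$.
\end{assumption}

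The restriction $\kappa\le1/2$ can always be met by enlarging $\Lambda$. Put
\[
a=\sqrt{\lambda/\Lambda},\qquad \mu=\nu-a\,\nu H,\qquad \nabla g=a\,g(Y)-g(R).
\]
Since $a\Lambda=\lambda/a=1-\kappa$, the measure $\mu$ satisfies $\mu\ge\kappa\nu$.
For bounded $f$ and $g$, define
\begin{equation}\label{eq:form}
\En(f,g):=\ip{f-Hf}{g}=\E[W\,\nabla g\,f(Y)]+\mu(fg),
\end{equation}
and call $\En(g):=\En(g,g)$ the \emph{energy} of $g$.

We first estimate a single coefficient $\ip{\phi}{u^*}$, where $\norm{\phi}_2=1$,
to accuracy $\varepsilon\in(0,1]$. If $g$ solves the adjoint equation
$\En(\cdot,g)=\kappa\varepsilon\ip{\phi}{\cdot}$, then
\[
\kappa\varepsilon\ip{\phi}{u^*}=\En(u^*,g)=\E[g(R)V].
\]
The exact solution $g$ may be very rough. However, the adjoint equation only has to
hold approximately, and only when tested against the smooth function $u^*$. This
lets us search for $g$ in a multiscale class.

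Let $p_0$ be the number of monomials in $d$ variables of degree less than $s$.
Partition $[0,1]^d$ into dyadic cubes $Q$ of side $2^{-j}$, with centers $x_Q$.
Let $\Phi_j(x)\in\R^{m_j}$, where $m_j=p_02^{jd}$, have coordinates
\[
p_0^{-1}\big(2^j(x-x_Q)\big)^{\alpha}\,I(x\in Q),\qquad |\alpha|<s.
\]
Then $\norm{\Phi_j(x)}_1\le1$. Set $E_0=\kappa\varepsilon^2$, and let $J\ge0$ be
the largest integer with $2^{-Js}\ge\sqrt{E_0}$. Our class consists of the
functions
\[
f_\theta=\sum_{j=0}^J\eta_j\,\theta_j^\top\Phi_j,\qquad
\theta_j\in[-1,1]^{m_j},\qquad \eta_j=(1-2^{-s})2^{-js}.
\]
Note that $\sum_{j\ge i}\eta_j=2^{-is}$. Finally, put
\[
v_j=\min\{2^{-js},\varepsilon\},\qquad T_jg=g\,I(|g|\le32\cdot2^{-js}),
\]
and define the update direction at scale $j$ by
\begin{equation}\label{eq:xi}
\xi_j(g)=\kappa\varepsilon\,\nu(\phi\,\Phi_j)-W\,\nabla g\,\Phi_j(Y)
-(T_jg)(R)\,\Phi_j(R)+aW\,(T_jg)(Y)\,\Phi_j(Y).
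\end{equation}
Without $T_j$, this would be an unbiased estimate of the residual of the adjoint
equation, by \eqref{eq:form}. The truncation reduces the variance of the last two
terms, and its bias will be absorbed by the energy.

\begin{algorithm}[ht]
\caption{Multiscale adjoint iteration}\label{alg}
\begin{algorithmic}
\Require direction $\phi$, accuracy $\varepsilon$, confidence parameter $z\ge1$,
transitions $(R_t,V_t,W_t,Y_t)_{t\le n}$
\State set $M=\sqrt{n/z}$ and $\theta_1=0$
\For{$t=1,\dots,n$}
\State set $g_t=f_{\theta_t}$ and $U_t=g_t(R_t)V_t$
\For{$j=0,\dots,J$}
\State compute $\xi_{t,j}=\xi_j(g_t)$ from the $t$-th transition
\State $\bar\xi_{t,j}=\xi_{t,j}\,I(\norm{\xi_{t,j}}_1\le Mv_j)$
\State $\theta_{t+1,j}=$ projection of
$\theta_{t,j}+v_j^{-1}\sqrt{m_j/n}\;\bar\xi_{t,j}$ onto $[-1,1]^{m_j}$
\EndFor
\EndFor
\State return
$\hat c(\phi)=(\kappa\varepsilon n)^{-1}\sum_{t}U_t\,I(|U_t|\le M\varepsilon)$
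\end{algorithmic}
\end{algorithm}

To estimate the whole function, let $j_0$ be the largest integer with
$2^{j_0}\le(\kappa^2n)^{1/(2s+d)}$. Let $\mathcal S\subseteq L^2(\nu)$ be the span
of the coordinates of $\Phi_{j_0}$. Take a $1/2$-net $\mathcal N$ of its unit
sphere with at most $5^{m_{j_0}}$ points. We run Algorithm~\ref{alg} on the same
data for each $\phi\in\mathcal N$ and choose
\begin{equation}\label{eq:fit}
\tilde u_n\in\arg\min_{u\in\mathcal S}\ \max_{\phi\in\mathcal N}
|\ip{\phi}{u}-\hat c(\phi)|.
\end{equation}
Section~\ref{sec:upper} specifies $\varepsilon$, $z$, and a preliminary rescaling
of the rewards.

\section{Sample complexity}\label{sec:results}

We need two further assumptions.

\begin{assumption}[Moments]\label{as:mom}
Almost surely, $\E[V^2\mid R]\le\sigma^2$ and
$\E[W^2\mid R,Y]\le C_W\,\E[W\mid R,Y]$.
\end{assumption}

\begin{assumption}[Smoothness]\label{as:smooth}
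The solution $u^*$ is the restriction to $K$ of a function whose H\"older norm of
order $s>0$ on $[0,1]^d$ is at most $L$.
\end{assumption}

The H\"older norm controls the derivatives of order less than $s$, together with
the H\"older seminorm of exponent $s+1-\lceil s\rceil$ of the highest ones.
Assumptions~\ref{as:dom}--\ref{as:smooth} follow from those of \citet{qbg}: their
domain has a Lipschitz boundary, so after rescaling it into the unit cube one can
extend $u^*$ \citep[Chapter~VI]{stein}. We assume no smoothness of $r$ or $H$.

\begin{theorem}[Finite-sample guarantee]\label{thm:upper}
Suppose Assumptions~\ref{as:dom}--\ref{as:smooth} hold. For $n\ge2$ and
$\delta\in(0,1)$, let
\[
\rho_n=(\kappa^2n)^{-\frac{2s}{2s+d}}+\frac{\log(1/\delta)}{\kappa^2n}
+\frac{\ell_n\,n^{-2s/d}}{\kappa},
\]
where $\ell_n=\log n$ if $s=d/4$ and $\ell_n=1$ otherwise. There is an estimator
$\tilde u_n$, based on $n$ transitions, such that with probability at least
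$1-\delta$,
\[
\norm{\tilde u_n-u^*}_2^2\le C\min\{1,\rho_n\}.
\]
The constant $C$ depends only on $s,d,L,\sigma$ and an upper bound for
$\lambda C_W$. On the same event, if $\mathcal F$ is any class of functions and
$\hat u_n$ is a nearest point to $\tilde u_n$ in $\mathcal F$, then
\begin{equation}\label{eq:oracle}
\norm{\hat u_n-u^*}_2\le\inf_{u\in\mathcal F}\norm{u-u^*}_2+2\sqrt{C\rho_n}.
\end{equation}
\end{theorem}

\begin{theorem}[Minimax lower bound]\label{thm:lower}
Fix $s,L,\sigma>0$ and $d\ge1$, and let $\nu$ be uniform on $K=[0,1]^d$. There is
$c=c(s,d,L,\sigma)>0$ with the following property. Let $n\ge2$,
$\kappa\in(0,1/2]$ and $\delta\in(0,1/8]$. Let $\hat u$ be any estimator based on
$n$ i.i.d.\ states with two independent transitions from each. Then some model
satisfies Assumptions~\ref{as:dom}--\ref{as:smooth} with
$\lambda=\Lambda=1-\kappa$, $V\ge0$ and $W\in\{0,1\}$, and under this model, with
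probability greater than $\delta$,
\begin{equation}\label{eq:lower}
\norm{\hat u-u^*}_2^2\ge c\min\Big\{1,\ (\kappa^2n)^{-\frac{2s}{2s+d}}
+\frac{\log(1/\delta)}{\kappa^2n}+\frac{n^{-2s/d}}{\kappa\log n}\Big\}.
\end{equation}
\end{theorem}

\noindent\textbf{The phase transition.}
If $s\ge d/4$ and $\kappa^2n\ge1$, then
\begin{equation}\label{eq:dominated}
\kappa^{-1}n^{-2s/d}\le(\kappa^2n)^{-2s/d}\le(\kappa^2n)^{-2s/(2s+d)}.
\end{equation}
Hence for $s>d/4$ the two theorems agree up to constants, for all $n$, $\kappa$
and $\delta\le1/8$. For $s<d/4$ they agree up to constants when
$\kappa\ge n^{-4s^2/(d(d-2s))}$, and within a factor $\log n$ otherwise. At $s=d/4$
the gap is at most $\log^2n$. For fixed $\delta$ and small $\varepsilon$, the
number of samples needed for accuracy $\varepsilon$ is thus, up to logarithms,
\[
\kappa^{-2}\varepsilon^{-2-d/s}+\kappa^{-d/(2s)}\varepsilon^{-d/s}.
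\]

\noindent\textbf{Network size.}
By Theorem~5 of \citet{sh}, a function in the H\"older ball can be approximated
uniformly to within $O(m^{-s/d})$ by a ReLU network with depth $O(\log m)$ and
$O(m\log m)$ nonzero weights. Take $m\ge2$ of order $\rho_n^{-d/(2s)}$. Then
\eqref{eq:oracle} gives squared error $O(\rho_n)$ for any class containing these
networks, including the clipped classes of \citet{qbg} with clipping level at least
$L$. In their bound the squared approximation error is multiplied by $\kappa^{-2}$
and the estimation error grows with the network. In \eqref{eq:oracle} the
multiplier is one, and enlarging the network costs nothing.

\section{Conclusions}\label{sec:conclusion}

When an FTA equation is learned from independent transitions, the optimal exponent
of $1/\kappa$ in the sample complexity is $\max\{2,d/(2s)\}$, and double sampling
does not lower it. A logarithmic gap remains for $s\le d/4$ and very small
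$\kappa$. Our guarantee is for a new estimator, which takes $\delta$ and the
constants in the assumptions as inputs; we do not claim that residual minimization
attains it. Each run of Algorithm~\ref{alg} is one pass over the data, but
\eqref{eq:fit} uses exponentially many runs. We do not know whether the same rate
can be reached in polynomial time for all $s$.

\section{Proof of Theorem \ref{thm:upper}}\label{sec:upper}

We collect three tools, analyze Algorithm~\ref{alg} for one direction, and then
choose the parameters. Constants $C,C_1$ depend only on the quantities listed in
Theorem~\ref{thm:upper}.

\subsection{Preliminaries: normalization, energy, and concentration}

\paragraph{Normalization.}
On each dyadic cube of side $2^{-j}$, let $S_j$ be the Taylor polynomial of $u^*$
of degree $\lceil s\rceil-1$ at the center. Put $S_{-1}=0$. Taylor's theorem gives
$\norm{u^*-S_j}_\infty\le CL2^{-js}$. So on each such cube, $S_j-S_{j-1}$ is a
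polynomial bounded by $CL2^{-js}$. By equivalence of norms on polynomials, its
coefficients in $\Phi_j$ obey the same bound with another constant. After dividing
$V$ and $u^*$ by a constant depending on $(s,d,L)$, we may therefore assume
\begin{equation}\label{eq:expand}
u^*=\sum_{j\ge0}\eta_j\,\theta_j^{*\top}\Phi_j,\qquad \theta_j^*\in[-1,1]^{m_j}.
\end{equation}
In particular $\norm{u^*}_\infty\le1$. Writing $\theta^*=(\theta^*_j)_{j\le J}$, we
also have
\begin{equation}\label{eq:tail}
\norm{u^*-f_{\theta^*}}_\infty\le2^{-(J+1)s}\le\sqrt{E_0},\qquad
\sqrt{E_0}\le v_j\le\varepsilon\quad(j\le J).
\end{equation}

\paragraph{Energy.}
Expanding the square and using $a\nu H=\nu-\mu$ and $\lambda/a=1-\kappa$ gives
\[
\frac1{2a}\E[W(\nabla g)^2]
\le\frac12(\nu-\mu)(g^2)+\frac{1-\kappa}2\norm{g}_2^2-\ip{g}{Hg}.
\]
After rearranging, and then using $\mu\ge\kappa\nu$, we obtain
\begin{equation}\label{eq:energy}
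a^{-1}\E[W(\nabla g)^2]+\mu(g^2)+\kappa\norm{g}_2^2\le2\En(g),
\qquad \kappa\norm{g}_2^2\le\En(g).
\end{equation}
Since $a\E[Wf(Y)^2]+\mu(f^2)=\norm{f}_2^2$, the Cauchy--Schwarz inequality applied
to \eqref{eq:form} yields
\begin{equation}\label{eq:cs}
|\En(f,g)|\le\sqrt{2\En(g)}\,\norm{f}_2.
\end{equation}

\paragraph{Concentration.}
Let $\E_t$ denote expectation given the first $t-1$ transitions. We use a standard
martingale form of Bernstein's inequality. If $(X_t)$ is adapted and
$|X_t|\le M=\sqrt{n/z}$, then with probability at least $1-e^{-z}$,
\begin{equation}\label{eq:mart}
\frac1n\sum_{t=1}^n(X_t-\E_tX_t)\le
\frac1M\Big(1+\frac1n\sum_{t=1}^n\E_tX_t^2\Big).
\end{equation}
Indeed, $e^y\le1+y+y^2$ for $|y|\le1$, so
$\exp\sum_t\{(X_t-\E_tX_t)/M-\E_tX_t^2/M^2\}$ has mean at most one. Markov's
inequality and $Mz/n=1/M$ give \eqref{eq:mart}.

\subsection{Analysis of the algorithm}

Write $w(g)=1+\En(g)/E_0$.

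\begin{proposition}[Variance and bias of one update]\label{prop:update}
There is $C_1\ge\max\{1,\sigma^2\}$ such that, for bounded $g$ and $j\le J$,
\begin{equation}\label{eq:var}
\E\norm{\xi_j(g)}_1^2\le C_1v_j^2\,w(g).
\end{equation}
Moreover, if $f=\sum_{j\le J}\eta_jc_j^\top\Phi_j$ with $c_j\in[-2,2]^{m_j}$, then
\begin{equation}\label{eq:bias}
\Big|\sum_{j\le J}\eta_jc_j^\top\E\xi_j(g)-\kappa\varepsilon\ip{\phi}{f}
+\En(f,g)\Big|\le\frac{\En(g)}8.
\end{equation}
\end{proposition}

\begin{proof}
We bound the mean squared $\ell_1$ norms of the four terms in \eqref{eq:xi}, using
\eqref{eq:tail}, \eqref{eq:energy} and Assumption~\ref{as:mom}. The first is at
most $\kappa^2\varepsilon^2\le v_j^2$. The second is at most
$C_W\E[W(\nabla g)^2]\le2aC_W\En(g)\le2aC_Wv_j^2w(g)$. The third is at most
\[
\norm{T_jg}_2^2\le\min\{32^2\,4^{-js},\ \varepsilon^2\En(g)/E_0\}
\le32^2v_j^2\,w(g).
\]
The fourth is at most $a^2C_W\Lambda\norm{T_jg}_2^2\le aC_W\norm{T_jg}_2^2$. Since
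$a\le2\lambda$, this proves \eqref{eq:var}.

By \eqref{eq:form}, the expression inside the absolute value in \eqref{eq:bias}
equals $\sum_j\eta_j\,\mu\big((g-T_jg)\,c_j^\top\Phi_j\big)$. Fix $x$ with
$g(x)\ne0$, and let $i\ge0$ be the least index with $|g(x)|>32\cdot2^{-is}$. Then
\[
\sum_j\eta_j|g(x)-(T_jg)(x)|\le|g(x)|\,2^{-is}\le g(x)^2/32.
\]
Thus the left side of \eqref{eq:bias} is at most $\mu(g^2)/16\le\En(g)/8$.
\end{proof}

\begin{proposition}[One direction]\label{prop:direction}
Let $D=\sum_{j\le J}\eta_jv_j\sqrt{m_j/n}$, and suppose that
\begin{equation}\label{eq:cond}
D+\varepsilon/M\le E_0/(48C_1).
\end{equation}
Then for each $\phi$ with $\norm{\phi}_2=1$, we have
$|\hat c(\phi)-\ip{\phi}{u^*}|\le5\varepsilon$ with probability at least
$1-5e^{-z}$.
\end{proposition}

\begin{proof}
Let $\bar g$, $\bar\En$ and $\bar w$ be the averages over $t\le n$ of $g_t$,
$\En(g_t)$ and $w(g_t)$. Thus $E_0\bar w=E_0+\bar\En$. Fix
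$\theta\in\{\theta^*,-\theta^*\}$ and put
\[
G_t=\sum_{j\le J}\eta_j(\theta_j-\theta_{t,j})^\top\bar\xi_{t,j}.
\]

\emph{Step 1: an upper bound for the sum of the $G_t$.}
This is the online gradient argument of \citet{zinkevich}. Let
$h_j=v_j^{-1}\sqrt{m_j/n}$. Projection does not increase the distance to
$\theta_j$, so
\[
2h_j(\theta_j-\theta_{t,j})^\top\bar\xi_{t,j}\le
\norm{\theta_j-\theta_{t,j}}_2^2-\norm{\theta_j-\theta_{t+1,j}}_2^2
+h_j^2\norm{\bar\xi_{t,j}}_1^2.
\]
Summing over $t$ and $j$ and using $\norm{\theta_j}_2^2\le m_j$ gives
\[
\frac1n\sum_tG_t\le\frac D2\Big(1+\frac1n\sum_tZ_t\Big),\qquad
Z_t=\sum_{j\le J}\frac{\eta_jv_j\sqrt{m_j/n}}{D}\cdot
\frac{\norm{\bar\xi_{t,j}}_1^2}{v_j^2}.
\]
Here $0\le Z_t\le M^2$ and, by \eqref{eq:var},
$\E_t(Z_t/M)^2\le\E_tZ_t\le C_1w(g_t)$. Applying \eqref{eq:mart} to $Z_t/M$ gives
$n^{-1}\sum_tZ_t\le1+2C_1\bar w$. Hence $n^{-1}\sum_tG_t\le2C_1D\bar w$.

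\emph{Step 2: conditional means.}
We have $|G_t|\le2\varepsilon M$, and Jensen's inequality gives
$\E_tG_t^2\le4C_1\varepsilon^2w(g_t)$. Applying \eqref{eq:mart} to
$-G_t/(2\varepsilon)$ yields
\[
\frac1n\sum_t\E_tG_t\le2C_1D\bar w+4C_1\varepsilon\bar w/M.
\]
Also, $\E_t\norm{\xi_{t,j}-\bar\xi_{t,j}}_1\le
\E_t\norm{\xi_{t,j}}_1^2/(Mv_j)\le C_1\varepsilon w(g_t)/M$. So \eqref{eq:bias},
with $f=f_\theta-g_t$, gives
\[
\E_tG_t\ge\kappa\varepsilon\ip{\phi}{f_\theta-g_t}-\En(f_\theta,g_t)
+\tfrac78\En(g_t)-2C_1\varepsilon w(g_t)/M.
\]
Combining the last two displays with \eqref{eq:cond}, we find
\[
\kappa\varepsilon\ip{\phi}{f_\theta-\bar g}-\En(f_\theta,\bar g)+\tfrac78\bar\En
\le6C_1(D+\varepsilon/M)\bar w\le\tfrac18(E_0+\bar\En).
\]
By \eqref{eq:energy},
$\kappa\varepsilon|\ip{\phi}{\bar g}|\le(E_0\bar\En)^{1/2}\le E_0+\bar\En/4$. The
iterates do not depend on $\theta$, so using both signs of $\theta$ gives
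\[
|\kappa\varepsilon\ip{\phi}{f_{\theta^*}}-\En(f_{\theta^*},\bar g)|
+\tfrac12\bar\En\le\tfrac98E_0.
\]
In particular $\bar\En\le\frac94E_0$ and $\bar w\le4$. We now replace
$f_{\theta^*}$ by $u^*$, using \eqref{eq:tail}, \eqref{eq:cs} and
$\En(u^*,\bar g)=\ip{r}{\bar g}$:
\begin{equation}\label{eq:balance}
|\kappa\varepsilon\ip{\phi}{u^*}-\ip{r}{\bar g}|
\le\tfrac98E_0+\kappa\varepsilon\sqrt{E_0}+(2\bar\En E_0)^{1/2}\le\tfrac92E_0.
\end{equation}

\emph{Step 3: the rewards.}
We have $\E_tU_t=\ip{r}{g_t}$ and
$\E_tU_t^2\le\sigma^2\norm{g_t}_2^2\le C_1\varepsilon^2w(g_t)$. Truncating $U_t$ at
$M\varepsilon$ therefore changes its conditional mean by at most
$C_1\varepsilon w(g_t)/M$. Applying \eqref{eq:mart} to
$\pm\varepsilon^{-1}U_tI(|U_t|\le M\varepsilon)$ gives
\[
|\kappa\varepsilon\,\hat c(\phi)-\ip{r}{\bar g}|
\le3C_1\varepsilon\bar w/M\le E_0/4.
\]
Add this to \eqref{eq:balance} and divide by $\kappa\varepsilon$. We used
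\eqref{eq:mart} five times: once in Step~1 and twice in each of Steps~2 and~3.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $N=\kappa^2n$ and $\varepsilon^2=A\rho_n$, where $A\ge2$ is a constant chosen
below. If $\varepsilon>1$, take $\tilde u_n=0$, which has error at most one.
Otherwise $N\ge1$, and we use \eqref{eq:fit} with $z=\log(5^{m_{j_0}+1}/\delta)$.

We check \eqref{eq:cond}; in doing so, $C$ does not depend on $A$. Since
$m_{j_0}\le p_0N^{d/(2s+d)}$, we have $z/N\le C\rho_n$. Hence
\[
\varepsilon/M=E_0\sqrt{z/(N\varepsilon^2)}\le CE_0/\sqrt A.
\]
Next,
\[
D\le\frac C{\sqrt n}\sum_{j\le J}2^{j(d/2-s)}\min\{2^{-js},\varepsilon\},
\qquad 2^J\le E_0^{-1/(2s)}.
\]
There are four cases.
\begin{itemize}
\item If $s>d/2$, then $D\le C\varepsilon/\sqrt n\le C\varepsilon/M$.
\item If $d/4<s\le d/2$, then $D\le C/\sqrt n$, while
$E_0\ge A\kappa N^{-1/2}=A/\sqrt n$.
\item If $s=d/4$, then $E_0\ge An^{-1/2}\log n$. So $J+1\le C\log n$ and
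$D\le C(J+1)/\sqrt n\le CE_0/A$.
\item If $s<d/4$, then $E_0\ge An^{-2s/d}$. So
$D\le Cn^{-1/2}E_0^{1-d/(4s)}\le CE_0/A$.
\end{itemize}
Thus \eqref{eq:cond} holds once $A$ is large enough.

By Proposition~\ref{prop:direction} and a union bound, with probability at least
$1-\delta$ we have $|\hat c(\phi)-\ip{\phi}{u^*}|\le5\varepsilon$ for all
$\phi\in\mathcal N$. Let $\Pi$ be the orthogonal projection onto $\mathcal S$.
Comparing $\tilde u_n$ with $\Pi u^*$ in \eqref{eq:fit} gives
\[
\norm{\tilde u_n-\Pi u^*}_2
\le2\max_{\phi\in\mathcal N}|\ip{\phi}{\tilde u_n-\Pi u^*}|\le20\varepsilon.
\]
The partial sum of \eqref{eq:expand} up to $j_0$ lies in $\mathcal S$, so
$\norm{\Pi u^*-u^*}_2\le2^{-(j_0+1)s}\le N^{-s/(2s+d)}\le\varepsilon$. Hence
$\norm{\tilde u_n-u^*}_2\le21\varepsilon$, which is the first claim. Finally, for
every $u\in\mathcal F$,
\[
\norm{\hat u_n-u^*}_2\le\norm{u-\tilde u_n}_2+\norm{\tilde u_n-u^*}_2
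\le\norm{u-u^*}_2+2\norm{\tilde u_n-u^*}_2,
\]
which gives \eqref{eq:oracle}.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

It suffices to prove \eqref{eq:lower} for each of its three terms separately. In
this section $A>0$ is a small constant depending on $(s,d,L,\sigma)$. All our
models have $H(x,K)\le1-\kappa$, so \eqref{eq:fta} has a unique bounded solution.

\subsection{The first two terms}

Let $f:K\to[1/4,3/4]$ have H\"older norm at most one. Set $Y=R$. Given $R=x$, let
\[
(V,W)=\begin{cases}
(0,1)&\text{with probability }1-\kappa,\\
(A/\kappa,0)&\text{with probability }\kappa^2f(x),\\
(0,0)&\text{with probability }\kappa-\kappa^2f(x).
\end{cases}
\]
Then $H=(1-\kappa)I$, $u^*=Af$ and $\E[V^2\mid R]\le A^2$, so the assumptions hold.
For one transition from $x$, the $\chi^2$ divergence between the models for $f$ and
$f'$ is at most $\kappa^4(f-f')^2(x)\,(4/\kappa^2+2/\kappa)$. The Kullback--Leibler
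divergence of the full sample therefore satisfies
\[
\mathrm{KL}\le10\kappa^2n\norm{f-f'}_2^2.
\]

The rest is the usual regression argument \citep[Chapter~2]{tsybakov}. Let
$m=\lceil\max\{8,(\kappa^2n)^{1/(2s+d)}\}\rceil$. Add to the constant $1/2$ any
subset of $m^d$ disjoint smooth bumps of width $1/m$ and height $c_1m^{-s}$. The
Varshamov--Gilbert bound gives at least $2^{m^d/8}$ such functions, besides $1/2$,
at mutual squared distance at least $c\,m^{-2s}$. Their divergences are at most
$10c_1^2m^d$. For small $c_1$, Fano's inequality in the form of
\citet[Theorem~2.5]{tsybakov} shows that, for one of them, the squared error is at
least $c\,m^{-2s}$ with probability at least $1/4$. This is the first term.

For the second term, take the constants $f=1/2$ and
$f'=1/2+\min\{1/4,\sqrt{\log(1/\delta)/(40\kappa^2n)}\}$. By the
Bretagnolle--Huber inequality, every test between them has maximal error
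probability at least $e^{-\mathrm{KL}}/4\ge\delta^{1/4}/4>\delta$.

\subsection{The third term: a chain with hidden parity}

Put $k=\lceil\log_2n\rceil+4$ and $\chi=4k\kappa$. If $\chi>1$, the third term of
\eqref{eq:lower} is at most $Cn^{-2s/d}$, so the first term covers it. We therefore
assume $\chi\le1$. We also assume $d\ge3$ until the last paragraph.

The chain below moves along lines of $k$ small cubes, and each link of a line
carries an unknown sign. The solution depends on the product of the signs along a
line, but the sample is likely to miss a link in every line. The reward function is
known.

\paragraph{Geometry.}
Treat $x_1$ and $x_2$ modulo one, and write $\alpha=2\pi x_1$, $\beta=2\pi x_2$.
Let $1/h$ be the least multiple of $3k$ that is at least $(2n)^{1/d}$. Then
$nh^d\le1/2$ and $h\ge c\,n^{-1/d}$. Tile each row $\{ih\le x_d<(i+1)h\}$ by cubes
of side $h$, shifting the standard tiling by $(i\bmod3)h/3$ in both $x_1$ and
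$x_2$. The face $x_d=1$ belongs to the last row. Group the rows into $k$
consecutive \emph{slabs} of height $1/k$. Translation by $1/k$ in $x_d$ maps cubes
to cubes, and so arranges them into \emph{lines} with one cube in each slab.

Let $\varphi:\R\to[0,1]$ be smooth, even, and positive exactly on $(-1/2,1/2)$. Put
$\psi_0(y)=y_d\prod_{i\le d}\varphi(y_i)$, and let $\psi(x)=\psi_0((x-x_Q)/h)$ on
the cube $Q$ with center $x_Q$. Fix $(x_1,x_2)$ and average over the other
coordinates within a slab. The average of $\psi$ is zero, since $\psi_0$ is odd in
$y_d$. The average $v(x_1,x_2)$ of $\psi^2$ is at least a constant
$v_0=v_0(d)\in(0,1]$. Indeed, for one of the three shifts, both $x_1$ and $x_2$ are
at distance at least $h/6$ from the sides of the cubes. Define
\[
p=e^{-2\chi},\quad q=1-p,\quad \vartheta=\arcsin\sqrt q,\quad
\gamma=\frac{v_0}9\min\Big\{1,\frac{h^s}{\sqrt\chi}\Big\},\quad
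b=\frac{\gamma(1+p)}{p\,v_0}.
\]
Since $1+e^2<9$ and $q\le2\chi$, we have $b\le1$ and
$b\sin\vartheta\le\sqrt2\,h^s$.

\paragraph{Dynamics.}
Fix a parity $\iota\in\{\pm1\}$. Give each cube $Q$ outside the last slab a sign
$\omega_Q$, so that the $k-1$ signs on every line have product $\iota$. Define a
Markov kernel $P$ as follows.
\begin{itemize}
\item From $x$ in a cube $Q$ outside the last slab, translate by $1/k$ in $x_d$.
If $\omega_Q=-1$, also reflect the last coordinate about the center of the new
cube. Points on the lower face are not reflected.
\item From $x$ in the last slab, draw independent signs $\zeta_1,\zeta_2$ with
means $0$ and $b\psi(x)$. Determine $y_1,y_2$ by the angles
$\alpha'=\alpha+\zeta_1\vartheta$ and $\beta'=\beta+\zeta_2\vartheta$. Draw the
other coordinates of $y$ in the first slab, with density
\[
1+\zeta_1\,\frac{v_0}{v(y_1,y_2)}\,\sin\alpha'\;\psi(y)
\]
relative to the uniform distribution.
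\end{itemize}
The first move clearly carries the uniform law on a slab to the uniform law on the
next. For the second move, let $x$ be uniform on the last slab. Since $\psi$
averages to zero, $(\zeta_1,\zeta_2)$ is independent of $(x_1,x_2)$. So $(y_1,y_2)$
is uniform and independent of $\zeta_1$, and averaging over $\zeta_1$ makes $y$
uniform on the first slab. Hence $\nu P=\nu$.

Let $p(x)=p$ on the last slab and $p(x)=1$ elsewhere. Draw $Y\sim P(R,\cdot)$.
Given $R=x$ and $Y=y$, let $W$ be Bernoulli with mean $p(x)e^{\chi(x_d-y_d)}$. This
mean is at most $e^{-\chi}$ on the last slab. Elsewhere $y_d-x_d\ge1/k-h\ge1/(2k)$,
so it is at most $e^{-2\kappa}$. Both bounds are at most $1-\kappa$. Thus
$H\le(1-\kappa)P$, and Assumption~\ref{as:dom} holds with
$\lambda=\Lambda=1-\kappa$.

For $x$ in a cube $Q$, let $t(x)$ be $\psi(x)$ times the product of the signs on
the line of $Q$ from $Q$ onward. Then $t=\psi$ on the last slab, $t=\iota\psi$ on
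the first slab, and the first move preserves $t$. Put
\[
U(x)=2+\cos\vartheta\,(\sin\beta+\iota\gamma\cos\alpha\cos\beta)
+b\sin\vartheta\;t(x)\,(\cos\beta-\iota\gamma\cos\alpha\sin\beta).
\]

\begin{proposition}[Explicit solution]\label{prop:solution}
There is a function $r:K\to[0,4eA]$, depending neither on $\iota$ nor on the signs,
for which $u^*(x)=Ae^{\chi x_d}U(x)$ solves \eqref{eq:fta}. With $V=r(R)$ and $A$
small, Assumptions~\ref{as:mom} and \ref{as:smooth} hold.
\end{proposition}

\begin{proof}
We have $(u^*-Hu^*)(x)=Ae^{\chi x_d}\{U(x)-p(x)(PU)(x)\}$. This vanishes outside
the last slab, because the first move preserves $\alpha$, $\beta$ and $t$.

Let $x$ be in the last slab. Since $\E\zeta_2=b\,t(x)$, the addition formulas give
\[
U(x)=\E[\,2+\sin\beta'+\iota\gamma\cos\alpha\cos\beta'\,].
\]
By construction, $\E[t(Y)\mid\zeta_1,\zeta_2]=\iota\zeta_1v_0\sin\alpha'$.
Moreover,
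\begin{gather*}
\E\cos\alpha'=\cos\alpha\cos\vartheta,\qquad
\E[\zeta_1\sin\alpha']=\cos\alpha\sin\vartheta,\\
\E[\zeta_1\sin\alpha'\cos\alpha']=\cos2\alpha\,\sin\vartheta\cos\vartheta.
\end{gather*}
As $\cos^2\vartheta=p$ and $\sin^2\vartheta=q$, it follows that
\[
\E[U(Y)\mid\zeta_2]=2+\sqrt p\,(1-bv_0\gamma q\cos2\alpha)\sin\beta'
+\iota(\gamma p+bv_0q)\cos\alpha\cos\beta'.
\]
Our choice of $b$ gives $p(\gamma p+bv_0q)=\gamma$. The terms containing $\iota$
therefore cancel, and
\[
U(x)-p\,(PU)(x)
=2q+\big(1-p^{3/2}+p^{3/2}bv_0\gamma q\cos2\alpha\big)\,\E\sin\beta'.
\]
The right side involves neither $\iota$ nor the signs. It lies in $[0,4q]$, since
$0\le1-p^{3/2}\le3q/2$ and $bv_0\gamma\le1/2$. This defines $r$.

The function $t$ is a signed sum of disjoint smooth bumps of width $h$, so its
H\"older norm is at most $Ch^{-s}$. Since $b\sin\vartheta\le\sqrt2h^s$ and
$\chi\le1$, the H\"older norm of $u^*$ is at most $CA$. Both assumptions follow for
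small $A$, with $C_W=1$.
\end{proof}

\begin{proposition}[The parity is hidden]\label{prop:hidden}
Choose $\iota$ uniformly, and then choose the signs uniformly subject to the parity
constraints. Every test of $\iota$ based on the sample errs with probability at
least $3/8$.
\end{proposition}

\begin{proof}
Given $R_1,\dots,R_n$, the law of the data depends only on the signs of the cubes
that contain some $R_i$. The probability that $k-1$ given cubes each contain some
$R_i$ is at most $(nh^d)^{k-1}$. There are at most $h^{-d}$ lines. Hence the
probability that all signed cubes of some line are sampled is at most
\[
h^{-d}(nh^d)^{k-1}\le n\,2^{-(k-2)}\le1/4.
\]
This event depends only on the $R_i$. On its complement, the signs of the sampled
cubes are i.i.d.\ uniform under either parity, so every test errs with conditional
probability $1/2$.
\end{proof}

\begin{proof}[Completion of the proof of Theorem~\ref{thm:lower}]
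Since $t$ integrates to zero in $x_d$,
\[
\int_Ku^*(x)\,e^{-\chi x_d}\cos\alpha\cos\beta\,dx=\iota\,A\gamma\sqrt p/4.
\]
An estimate with $L^2(\nu)$ error less than $A\gamma\sqrt p/4$ thus determines
$\iota$. By Proposition~\ref{prop:hidden}, for some choice of parity and signs,
with probability at least $3/8$,
\[
\norm{\hat u-u^*}_2^2\ge\frac{A^2\gamma^2p}{16}
\ge c\min\Big\{1,\frac{n^{-2s/d}}{\kappa\log n}\Big\}.
\]
This proves the theorem for $d\ge3$.

Now let $d\in\{1,2\}$. By \eqref{eq:dominated}, we may assume $s<d/4$. Hilbert's
curve $\Gamma_0:[0,1]\to[0,1]^2$ is onto, measure preserving, and H\"older with
exponent $1/2$ \citep{sagan}. Let $\Gamma=\Gamma_0\times\Gamma_0$ if $d=2$ and
$\Gamma=(\Gamma_0\times\Gamma_0)\circ\Gamma_0$ if $d=1$. Then
$\Gamma:[0,1]^d\to[0,1]^4$ is onto, measure preserving, and H\"older with exponent
$d/4$. Take the four-dimensional models above with smoothness $s'=4s/d<1$. From
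$x\in[0,1]^d$, generate $(V,W,Y')$ as from the state $\Gamma(x)$. Then draw $Y$
from the conditional law of a uniform point given $\Gamma(Y)=Y'$, using a version
supported on that fiber. The new model satisfies Assumptions~\ref{as:dom} and
\ref{as:mom} with the same constants. Its solution is $u^*\circ\Gamma$, whose
$s$-H\"older norm is at most $CA$. The points $\Gamma(R_i)$ are i.i.d.\ uniform and
$L^2$ distances are preserved, so the testing argument applies unchanged. Since
$2s'/4=2s/d$, the proof is complete.
\end{proof}

\end{document}
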